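\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\olR}{\overline{\mathbf{R}}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\ee}{\varepsilon}

\begin{document}

\title{A Short Proof of Fatou's Lemma for Weakly Converging Measures and Lower Semi-Equicontinuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fatou's inequality can fail in its classic form when the measures vary and converge only weakly. Feinberg, Kasyanov, and Liang proved that it holds, on any metric space with a finite limiting measure, for lower semi-equicontinuous sequences of real-valued functions that either have asymptotically uniformly integrable negative parts or satisfy a minorant condition. In their theorem the lower limit may be replaced with any real-valued function to which the sequence lower semi-converges in measure. Their proof rests on a chain of earlier Fatou lemmas for varying measures. This paper proves the full theorem directly, in about a page. One explicit sequence of Lipschitz test functions handles both integrability conditions, and the only theorems used are the Borel--Cantelli lemma and the monotone convergence theorem for a fixed measure.
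\end{abstract}

\section{Introduction}
\label{sec:intro}

Let measures $\mu_n$ on a metric space $\Sp$ converge to a finite measure $\mu$. The classic form of Fatou's lemma for these measures is the inequality
\begin{equation}\label{eq:classic}
\int_\Sp \liminf_{n\to\infty} f_n(s)\,\mu(ds)\le\liminf_{n\to\infty}\int_\Sp f_n(s)\,\mu_n(ds).
\end{equation}
It is true for nonnegative measurable functions if the convergence is setwise; see Royden~\cite[p.~231]{Roy68}. Weak convergence is not enough: on $[0,1]$, take the unit mass at $1/n$ as $\mu_n$ and let $f_n(s)=\max\{1-ns,0\}$. For nonnegative functions, weak convergence guarantees only that
\begin{equation}\label{eq:double}
\int_\Sp \liminf_{n\to\infty,\,t\to s} f_n(t)\,\mu(ds)\le\liminf_{n\to\infty}\int_\Sp f_n(s)\,\mu_n(ds),
\end{equation}
an inequality that goes back to Serfozo~\cite{Ser82}.

Feinberg, Kasyanov, and Liang~\cite[Theorem~4.1 and Corollary~4.2]{FKL20} restored \eqref{eq:classic}, together with a version for lower semi-convergence in measure, for lower semi-equicontinuous sequences of functions. The functions may take both signs, provided that they satisfy either a uniform integrability condition or a minorant condition. Theirs is the only proof known to us. With the results it quotes, it has five stages:
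\begin{enumerate}
\item Inequality \eqref{eq:double} is proved for probabilities and nonnegative functions, by means of lower semi-continuous envelopes and the portmanteau theorem for lower semi-continuous functions \cite[Theorem~1.1]{FKZ14}.
\item It is extended to functions satisfying the minorant condition \cite[Theorem~4.3]{FKZ14}.
\item It is extended to finite measures and, by a separate argument, to uniformly integrable negative parts \cite[Theorem~2.4 and Corollary~2.7]{FKL19}.
\item The lower limits on the left of \eqref{eq:classic} and \eqref{eq:double} are shown to agree for lower semi-equicontinuous sequences \cite[Theorem~3.10(i)]{FKL20}.
\item Semi-convergence in measure is treated with two successive subsequences and a one-sided Riesz theorem \cite[Lemma~3.1]{FKZ16}.
\end{enumerate}

This paper replaces these stages with one argument, which starts from the definition of weak convergence. There are two points. First, the uniform integrability condition implies the minorant condition up to an arbitrarily small error, so in both cases we can work with minorants $g_n\le f_n$. Second, it suffices to test weak convergence on the bounded Lipschitz functions
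\[
\varphi_k(s)=\min\Big\{k,\ \inf_{n\ge k,\ t\in\Sp}\big[f_n(t)-g_n(t)+k\rho(s,t)\big]\Big\},
\]
where $\rho$ is the metric. The proof uses neither the portmanteau theorem nor any Fatou lemma for varying measures. The measures are not normalized, and the space need not be separable.

The ingredients are not new. Infima over tails come from the textbook proof of Fatou's lemma. They appear in \cite{FKZ14}, as does the subtraction of $g_n$, and truncation from below appears in \cite{FKL19}. The choice of a subsequence with summable exceptional sets is due to F.~Riesz. The infimum over $t$ is the Pasch--Hausdorff envelope, the usual tool for integrating a fixed lower semi-continuous function against weakly converging measures; see, e.g., \cite[Section~5.1]{AGS}. It is also known that such envelopes recover lower limits in two variables; see Feinberg, Kasyanov, and Royset~\cite[Section~2]{FKR22}, who take envelopes in a parameter of the integrand and rely on \cite{FKL19} for weakly converging measures. Our contribution is to combine these ideas so that the intermediate theorems are no longer needed.

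Section~\ref{sec:def} contains the definitions and the two integrability conditions. Section~\ref{sec:weak} proves the theorem and obtains \eqref{eq:classic} and \eqref{eq:double}, under their respective assumptions, from the same proof. Section~\ref{sec:setwise} adapts the proof to setwise convergence.

\section{Definitions and Known Integrability Conditions}
\label{sec:def}

A metric space $(\Sp,\rho)$ always carries its Borel $\sigma$-field. We write $\olR=[-\infty,+\infty]$, $h^{\pm}=\max\{\pm h,0\}$, and $\ind\{\cdot\}$ for indicators. The integral $\int_\Sp h\,d\nu$ is defined when $h^+$ or $h^-$ has a finite integral. As in \cite{FKL20}, the integrals that occur in a statement are assumed to be defined. For functions $h_n:\Sp\to\olR$, let
\[
\limsup_{n\to\infty,\,t\to s}h_n(t):=\inf_{N\ge1,\ \delta>0}\ \sup\{h_n(t): n\ge N,\ \rho(s,t)<\delta\}.
\]
This function of $s$ is upper semi-continuous and hence measurable. The lower limit in two variables is defined symmetrically.

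\begin{definition}[Convergence of measures]
Let $\mu$ be a finite measure. Measures $\mu_n$ on a metric space converge \emph{weakly} to $\mu$ if $\int_\Sp\varphi\,d\mu_n\to\int_\Sp\varphi\,d\mu$ for all bounded continuous $\varphi$. Measures $\mu_n$ on a measurable space converge \emph{setwise} to $\mu$ if $\mu_n(C)\to\mu(C)$ for all measurable $C$.
\end{definition}

In both cases $\mu_n(\Sp)\to\mu(\Sp)$, so $\mu_n$ is finite for large $n$.

\begin{definition}[{Lower semi-convergence in measure; \cite[Definition~3.4]{FKL20}}]
Measurable functions $f_n:\Sp\to\olR$ \emph{lower semi-converge in measure $\mu$} to a measurable real-valued function $f$ if $\mu(\{f_n\le f-\ee\})\to0$ for every $\ee>0$.
\end{definition}

\begin{definition}[{Lower semi-equicontinuity; \cite[Definition~3.7]{FKL20}}]
Real-valued functions $f_n$ on a metric space form a \emph{lower semi-equicontinuous} sequence if, given $s\in\Sp$ and $\ee>0$, one can find $\delta>0$ such that $f_n(t)>f_n(s)-\ee$ for all $n$ whenever $\rho(s,t)<\delta$.
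\end{definition}

The members of such a sequence are lower semi-continuous and hence measurable. The negative values of the functions $f_n$ will be controlled by one of the following assumptions.

\medskip\noindent
\textbf{Assumption U} (asymptotic uniform integrability of the negative parts; \cite{FKL19})\textbf{.}
\[
\lim_{K\to+\infty}\limsup_{n\to\infty}\int_\Sp f_n^-\,\ind\{f_n^-\ge K\}\,d\mu_n=0.
\]

\noindent
\textbf{Assumption M} (minorant condition; \cite{FKZ14})\textbf{.} There are measurable real-valued functions $g_n\le f_n$ such that $g(s):=\limsup_{n\to\infty,\,t\to s}g_n(t)$ satisfies
\begin{equation}\label{eq:M}
-\infty<\int_\Sp g\,d\mu\le\liminf_{n\to\infty}\int_\Sp g_n\,d\mu_n.
\end{equation}

Each of these assumptions can hold without the other \cite[Examples~3.1 and~3.2]{FKL19}.

\section{Fatou's Lemma for Weakly Converging Measures}
\label{sec:weak}

We prove the theorem with its original assumptions and conclusion.

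\begin{theorem}[{Fatou's lemma for weakly converging measures; Feinberg et al.~\cite[Theorem~4.1]{FKL20}}]\label{thm:main}
On a metric space $\Sp$, consider measures $\mu_n$ converging weakly to a finite measure $\mu$, a lower semi-equicontinuous sequence of real-valued functions $f_n$, and a measurable real-valued function $f$. Suppose that
\begin{itemize}
\item[{\rm(i)}] the functions $f_n$ lower semi-converge to $f$ in measure $\mu$;
\item[{\rm(ii)}] Assumption~{\bf U} or Assumption~{\bf M} holds.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\int_\Sp f\,d\mu\le\liminf_{n\to\infty}\int_\Sp f_n\,d\mu_n.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right-hand side of \eqref{eq:main} is not $+\infty$. Fix a real number $c$ greater than it, and fix $\ee>0$.

\smallskip
\emph{Step 1: minorants and a subsequence.} There are measurable real-valued functions $g_n\le f_n$ and a measurable function $g$ such that
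\begin{equation}\label{eq:g}
\limsup_{n\to\infty,\,t\to s}g_n(t)\le g(s)\ \ (s\in\Sp),\qquad
-\infty<\int_\Sp g\,d\mu\le\liminf_{n\to\infty}\int_\Sp g_n\,d\mu_n+\ee.
\end{equation}
Assumption~{\bf M} supplies them directly. Under Assumption~{\bf U}, take $g_n=\min\{f_n,-K\}$ and $g\equiv-K$ with $K>0$ large; then \eqref{eq:g} holds because $g_n\ge-K-f_n^-\ind\{f_n^-\ge K\}$ and $\mu_n(\Sp)\to\mu(\Sp)$. Since $g_n\le f_n$, \eqref{eq:g} gives $\int_\Sp g\,d\mu\le c+\ee$, so $g$ is $\mu$-integrable.

Passing to a subsequence preserves \eqref{eq:g}. By the choice of $c$ and by~(i), we may therefore assume that, for all $n$,
\begin{equation}\label{eq:sub}
\int_\Sp f_n\,d\mu_n\le c\qquad\text{and}\qquad \mu(\{f_n\le f-\ee\})\le2^{-n}.
\end{equation}

\emph{Step 2: test functions.} For $k=1,2,\ldots$ define
\begin{equation}\label{eq:phi}
\varphi_k(s):=\min\Big\{k,\ \inf_{n\ge k,\ t\in\Sp}\big[f_n(t)-g_n(t)+k\rho(s,t)\big]\Big\}.
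\end{equation}
Then $0\le\varphi_k\le k$ and $\varphi_k\le\varphi_{k+1}$. As an infimum of $k$-Lipschitz functions of $s$, the function $\varphi_k$ is $k$-Lipschitz. The choice $t=s$ shows that $\varphi_k+g_n\le f_n$ for $n\ge k$. Hence $\int_\Sp\varphi_k\,d\mu_n+\int_\Sp g_n\,d\mu_n\le c$ for all large $n$. As $n\to\infty$, weak convergence and \eqref{eq:g} yield
\begin{equation}\label{eq:upper}
\int_\Sp\varphi_k\,d\mu+\int_\Sp g\,d\mu\le c+\ee.
\end{equation}

\emph{Step 3: the limit of the test functions.} For $\mu$-a.e.\ $s$, the value $g(s)$ is finite and, by \eqref{eq:sub} and the Borel--Cantelli lemma, $f_n(s)>f(s)-\ee$ for all large $n$. Fix such an $s$. By lower semi-equicontinuity and \eqref{eq:g}, there are $N$ and $\delta>0$ such that
\begin{equation}\label{eq:local}
f_n(t)>f(s)-2\ee\quad\text{and}\quad g_n(t)<g(s)+\ee\qquad\text{if } n\ge N,\ \rho(s,t)<\delta.
\end{equation}
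If $\rho(s,t)\ge\delta$, the expression in square brackets in \eqref{eq:phi} is at least $k\delta$. Thus $\varphi_k(s)\ge\min\{k,\,k\delta,\,f(s)-g(s)-3\ee\}$ for $k\ge N$, and so
\begin{equation}\label{eq:lower}
f\le\lim_{k\to\infty}\varphi_k+g+3\ee\qquad\mu\text{-a.e.}
\end{equation}
By \eqref{eq:lower}, the monotone convergence theorem, and \eqref{eq:upper},
\[
\int_\Sp f\,d\mu\le c+\ee+3\ee\mu(\Sp).
\]
It remains to let $\ee\downarrow0$ and to let $c$ decrease to the right-hand side of \eqref{eq:main}.
\end{proof}

The rest of the paper is not needed for Theorem~\ref{thm:main}. It records what else the same three steps give.

\begin{remark}\label{rem:ext}
Steps~1 and~2 do not use semi-equicontinuity, and they use~(i) only for the second inequality in \eqref{eq:sub}. They also apply to measurable $\olR$-valued functions $f_n$. In that case $g_n=\min\{f_n,-K\}$ may take the value $-\infty$, and we set $f_n-g_n:=0$ wherever $f_n=g_n=-\infty$. The inequalities $f_n-g_n\ge0$ and $\varphi_k+g_n\le f_n$, $n\ge k$, remain true.
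\end{remark}

The next statement is a corollary of the proof. Its parts are \cite[Corollary~4.2]{FKL20} and \cite[Theorem~2.8]{FKL20}, respectively. The lower limits in it may take infinite values.

\begin{corollary}[Fatou's lemmas with lower limits]\label{cor:liminf}
On a metric space $\Sp$, let measures $\mu_n$ converge weakly to a finite measure $\mu$, and let measurable $\olR$-valued functions $f_n$ satisfy Assumption~{\bf U} or Assumption~{\bf M}.
\begin{itemize}
\item[{\rm(a)}] If the functions $f_n$ are real-valued and form a lower semi-equicontinuous sequence, then \eqref{eq:classic} holds.
\item[{\rm(b)}] Inequality \eqref{eq:double} holds without further assumptions.
\end{itemize}
\end{corollary}

\begin{proof}
Let $f$ be the integrand on the left of the inequality in question. Carry out Steps~1 and~2 as in Remark~\ref{rem:ext}, omitting the second inequality in \eqref{eq:sub}. Take $s$ with $g(s)$ finite and a real number $a\le f(s)$. Then \eqref{eq:local} holds, for some $N$ and $\delta$, with $a$ in place of $f(s)$. In case~(a) this follows from lower semi-equicontinuity, since $f_n(s)>a-\ee$ for large $n$. In case~(b) it follows from the definition of $f$. As in Step~3, we get $a\le\lim_{k\to\infty}\varphi_k(s)+g(s)+3\ee$. Since $a$ is arbitrary, \eqref{eq:lower} holds, and the proof ends as before.
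\end{proof}

In \cite{FKL20}, Theorem~\ref{thm:main} is deduced from \eqref{eq:double}. The following example shows that, conversely, \eqref{eq:double} for uniformly bounded nonnegative functions is a special case of Theorem~\ref{thm:main}. This is why Section~\ref{sec:intro} counts the proof of \eqref{eq:double} as a part of the earlier proof.

\begin{example}
Let finite measures $\mu_n$ converge weakly to a finite measure $\mu$, let $h_n:\Sp\to[0,1]$ be measurable, and put
\[
h(s):=\liminf_{n\to\infty,\,t\to s}h_n(t),\qquad d_n:=\int_\Sp h_n\,d\mu_n-\int_\Sp h\,d\mu.
\]
Add an isolated point $p$ to $\Sp$, and give it mass $1/n$ under $\mu_n$ and mass $0$ under $\mu$. Weak convergence is preserved. Define $f_n=0$ and $g_n=-h_n$ on $\Sp$, and $f_n(p)=g_n(p)=nd_n$. The functions $f_n$ form a lower semi-equicontinuous sequence and vanish $\mu$-a.e. Assumption~{\bf M} holds on the enlarged space because all the integrals in \eqref{eq:M} equal $-\int_\Sp h\,d\mu$. Theorem~\ref{thm:main} with $f\equiv0$ gives $\liminf_{n\to\infty}d_n\ge0$, which is \eqref{eq:double} for the functions $h_n$.
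\end{example}

\section{Fatou's Lemma for Setwise Converging Measures}
\label{sec:setwise}

Under setwise convergence the test functions need not be continuous, and the variable $t$ can be dropped from the proof.

\begin{theorem}[{Fatou's lemma for setwise converging measures; Feinberg et al.~\cite[Theorem~4.4 and Corollary~4.5]{FKL20}}]\label{thm:setwise}
On a measurable space $\Sp$, let measures $\mu_n$ converge setwise to a finite measure $\mu$, and let measurable $\olR$-valued functions $f_n$ lower semi-converge in measure $\mu$ to a measurable real-valued function $f$. Suppose that Assumption~{\bf U} holds, or that there are measurable real-valued functions $g_n\le f_n$ satisfying \eqref{eq:M} with $g(s):=\limsup_{n\to\infty}g_n(s)$. Then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Fix $c$ and $\ee$ as before, and use the convention of Remark~\ref{rem:ext}. Step~1 is unchanged, except that the first inequality in \eqref{eq:g} becomes $\limsup_{n\to\infty}g_n(s)\le g(s)$. In Step~2 take
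\[
\varphi_k:=\min\Big\{k,\ \inf_{n\ge k}(f_n-g_n)\Big\}.
\]
This function is bounded and measurable, so it is a uniform limit of simple functions. Therefore $\int_\Sp\varphi_k\,d\mu_n\to\int_\Sp\varphi_k\,d\mu$, and \eqref{eq:upper} follows. In Step~3, for $\mu$-a.e.\ $s$ the two inequalities in \eqref{eq:local} hold with $t=s$ for all large $n$. Hence $\varphi_k(s)\ge\min\{k,\,f(s)-g(s)-3\ee\}$ for all large $k$. This gives \eqref{eq:lower}, and the monotone convergence theorem yields \eqref{eq:main} as before.
\end{proof}

\end{document}
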